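# When Can Knowledge Be Eliminated from Single-Agent Epistemic Specifications?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthesis from the positive fragment KLTL⁺ of single-agent epistemic temporal logic reduces to an ordinary game of imperfect information. The system gets finitely many extra outputs, and the specification is replaced by an objective on single runs that does not depend on the environment. We ask which KLTL formulas admit such a reduction. For synchronous perfect recall and finite environments without fairness constraints, they are exactly the *monotone* formulas: those that stay realizable whenever the system's observations are refined. The objective can then be chosen ω-regular and computed.

Positivity does not capture this class. We give a monotone formula, with one proposition and no nested knowledge, that has no positive equivalent even when all monotone MSO-definable temporal operators, past and future, are allowed. Monotonicity is decidable, and it is 3Exptime-complete when size is measured by the number of distinct subformulas.

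## 1 Introduction

Reactive synthesis turns a specification into a controller. A controller usually sees its environment only through sensors, and some requirements concern what it can infer from them. The logic KLTL expresses these by adding a knowledge operator $K$ to LTL. For one agent, its realizability problem is 2Exptime-complete [2].

*Eliminating knowledge.* Bozianu, Dima and Filiot [1] gave a practical procedure for the fragment KLTL⁺, in which $K$ occurs only positively. The system extends each action with an announcement of what it knows, and a universal co-Büchi automaton checks the announcements run by run. Van der Meyden and Wilke [3] had also reduced positive specifications to knowledge-free ones, in a distributed setting.

Both works use positivity as a sufficient condition, and we ask for the exact one. There is an evident obstacle. A player with an objective on single runs can ignore a better sensor, so information never hurts him, as in Blackwell's comparison of experiments [5]. A specification such as $\Box\neg Kp$ lacks this property. We show that this is the only obstacle.

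*Preservation theorems.* Positive epistemic formulas survive the removal of runs [4, Lemma 1]. The converse, that preserved formulas have positive equivalents, holds for basic modal logic (see [7]) and for the μ-calculus [8]. The analogous statement for monotone predicates fails for first-order logic on words [9] and for some modal logics [10]. The counterexample of [9] is a monotone regular language, so it disappears once monotone automata are admitted as operators. Ours does not.

Extra outputs can also encode witnesses for existential CTL\* formulas [6]. Those outputs name the environment's inputs, whereas our reductions are chosen before the environment.

*Contributions.* We consider one agent with synchronous perfect recall, in finite environments without fairness constraints.

1. A KLTL formula reduces to an environment-independent objective on runs if and only if it is monotone. A universal co-Büchi objective can then be computed (Theorem 2).
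2. Monotonicity is 3Exptime-complete, with size counted in distinct subformulas. So is satisfiability in these environments (Theorem 3).
3. One monotone formula has no positive equivalent, whether we allow arbitrary monotone future operators or all monotone MSO-definable operators (Theorem 4).

The announcement method therefore reaches strictly further than the logic for which it was designed.

*Organization of the paper.* Sections 2 and 3 give definitions and tools. Section 4 builds an objective from any KLTL formula. Section 5 proves the characterization, and Section 6 separates monotone from positive formulas. The longer proofs are in the Appendix.

## 2 KLTL Realizability and Monotonicity

**Structures.** Fix a finite set $P$ of propositions. A *structure* is a nonempty, topologically closed set $R\subseteq(2^P\times O)^\omega$, for some finite set $O$ of observations. Its elements are *runs*, written $\rho=(w,o)$. The *history* of $\rho$ at position $i$ is $o_0\dots o_i$. A structure is *regular* if it is an ω-regular language.

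**The logic.** KLTL formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\varphi\,\mathcal U\,\varphi\mid K\varphi .$$
Propositions are read from $w$, and the temporal operators have their usual meaning. We put $R,\rho,i\models K\psi$ if $R,\rho',i\models\psi$ for all $\rho'\in R$ with the same history as $\rho$ at $i$. The structure $R$ is a *model* of $\varphi$ if all its runs satisfy $\varphi$ at position 0. The size $|\varphi|$ is the number of distinct subformulas. KLTL⁺ consists of the formulas in which every $K$ is under an even number of negations.

**Environments.** An *environment* $M$ has:

- a finite set $S$ of states, with a nonempty set of initial states;
- a finite nonempty set $\Sigma_1$ of system actions;
- transitions $\Delta\subseteq S\times\Sigma_1\times S$, with a successor for each state and action;
- a labelling $S\to2^P$ and an observation map $\mathrm{obs}:S\to O$.

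As in [2], the map obs is arbitrary and a *strategy* is a function $\lambda:O^+\to\Sigma_1$. In the format of [1], observations can be encoded by visible propositions outside $P$.

The labels and observations of the executions that follow $\lambda$ form a structure $R(M,\lambda)$. The strategy *realizes* $\varphi$ if this structure is a model of $\varphi$. A closed ω-regular language is the set of label sequences of the infinite paths of a finite graph. Hence every regular structure is generated by an environment with a single action.

**Monotonicity and reductions.** An environment $M'$ *refines* $M$ if the two differ only in their observations and $\mathrm{obs}=g\circ\mathrm{obs}'$ for some map $g$.

**Definition 1.** A formula is *monotone* if, whenever it is realizable in an environment, it is realizable in every refinement of that environment.

An *objective* is any set $W\subseteq(2^P\times\Gamma)^\omega$, where $\Gamma$ is a finite set of *announcements*. For $h:O^+\to\Gamma$, let $h(o)=h(o_0)h(o_0o_1)\dots$ and $h(R)=\{(w,h(o)):(w,o)\in R\}$. We write $R\preceq W$ if $h(R)\subseteq W$ for some $h$.

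Structures are themselves objectives. Between structures, $R\preceq R'$ says that $R$ has fewer behaviours and a better informed system. The relation $\preceq$ is transitive.

**Definition 2.** An objective $W$ is a *reduction* of $\varphi$ if, for all $M$ and $\lambda$, the strategy $\lambda$ realizes $\varphi$ in $M$ iff $R(M,\lambda)\preceq W$.

The pair $(\lambda,h)$ is an extended strategy in the sense of [1], with actions in $\Sigma_1\times\Gamma$. We say that $W$ is *winnable* in $M$ if $R(M,\lambda)\preceq W$ for some $\lambda$.

*Example 1.* The formula $K{\bigcirc}p\vee K{\bigcirc}\neg p$ has a reduction in which the system announces the next value of $p$. Some announcement is necessary, since the formula holds in every structure with one run but not in every structure.

## 3 Automata and Certificates

**Automata.** A sequence of priorities is *accepting* if the least priority occurring infinitely often is even. We use three standard facts.

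**(A1)** An LTL formula of size $n$ has a nondeterministic Büchi automaton with $2^{O(n)}$ states, and a deterministic parity automaton with $2^{2^{O(n)}}$ states [11, 12].

**(A2)** *Progress measures* [13]. Consider tuples of ordinals indexed by the priorities. Write $\mu\trianglerighteq_c\mu'$ if the components $0,\dots,c$ of $\mu$ are lexicographically at least those of $\mu'$, and strictly greater when $c$ is odd. Suppose all infinite branches of a forest with priorities are accepting. Then its nodes can be given tuples such that $\mu(x)\trianglerighteq_c\mu(x')$ whenever $x$ has priority $c$ and child $x'$. Conversely, $\mu_0\trianglerighteq_{c_0}\mu_1\trianglerighteq_{c_1}\cdots$ implies that $c_0c_1\dots$ is accepting.

**(A3)** Emptiness of an alternating parity tree automaton with $n$ states and at most $n$ directions is decidable in time $2^{n^{O(1)}}$ times a polynomial in its description. A nonempty automaton accepts a regular tree [14, 15].

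**Certificates.** Fix a KLTL formula $\varphi$ with knowledge subformulas $K\psi_1,\dots,K\psi_m$. Following [1, 3], take fresh propositions $\mathbb K=\{k_1,\dots,k_m\}$. Let $\psi^\flat$ be $\psi$ with each outermost $K\psi_l$ replaced by $k_l$, and put
$$\theta=\varphi^\flat\wedge\Box\bigwedge_l(k_l\to\psi_l^\flat).$$
A map $\kappa$ from histories to $2^{\mathbb K}$ annotates each run, giving a word over $P\cup\mathbb K$. Consider two conditions.

- **(U)** Every annotated run satisfies $\theta$.
- **(E)** If $k_l\notin\kappa(v)$, some annotated run with history $v$ falsifies $\psi_l^\flat$ at position $|v|-1$.

**Lemma 1.** *A structure is a model of $\varphi$ iff some $\kappa$ satisfies (U) and (E).*

*Proof.* In a model, let $\kappa$ record the true knowledge subformulas. Conversely, (U) and (E) say that $k_l\in\kappa(v)$ exactly when all runs with history $v$ satisfy $\psi_l^\flat$ there. By induction, each subformula $\psi$ agrees with $\psi^\flat$ everywhere. Then (U) gives $\varphi$. ∎

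Let $D$ be a complete deterministic parity automaton for $\theta$. We assume that its initial state is never re-entered, and that every other state records the last letter read. Let $Q$ be the set of these other states, and let $Q_1\subseteq Q$ be the successors of the initial state. A path in $Q$ thus spells a word, and the models of $\theta$ are the words spelled by accepting paths starting in $Q_1$.

## 4 An Objective for Every KLTL Formula

**Sketch of the construction.** A universal automaton can check (U). It cannot check (E), which requires runs to exist. For a monotone formula, however, the witnesses may be imaginary. It suffices that they *could* be added to the real runs to form a model.

An imaginary witness needs a future and a past. Its future can be placed on fresh observations, but its past must follow the real history. Infinitely many such pasts create limit runs, which must also satisfy $\theta$. A progress measure lets us keep only one past for each state of $D$, and the system announces these pasts.

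**Skeletons.** A *label* is a pair $(Z,f)$ with $\emptyset\ne Z\subseteq Q$ and $f:Z\to Q$, such that all states of $Z$ record the same subset $\kappa(Z)$ of $\mathbb K$.

Take a nonempty forest $H\subseteq O^+$ without leaves, with a label $(Z_v,f_v)$ at each node. A *thread* along a branch $v_0v_1\dots$ is a sequence of states $q_i\in Z_{v_i}$ with $f_{v_{i+1}}(q_{i+1})=q_i$. The forest is a *skeleton* if:

- **(S1)** For each child $v'$ of $v$ and each $q\in Z_{v'}$, the state $f_{v'}(q)$ lies in $Z_v$ and has a transition to $q$.
- **(S2)** Every infinite thread is accepting.
- **(S3)** If $k_l\notin\kappa(Z_v)$, then $(v,l)$ has a *witness*. This is an infinite downward path $v=u_0,u_1,\dots$ with an accepting path of states $q_i\in Z_{u_i}$ whose word falsifies $\psi_l^\flat$.

A skeleton is *initial* if $Z_v\subseteq Q_1$ at every root. A set $Z$ is *viable* if it occurs at a root of some skeleton. Every subtree of a skeleton is a skeleton, so all sets $Z_v$ are viable.

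Skeletons resemble the acceptable trees of [2], but they mention no environment. The next three lemmas are proved in Appendix A.

**Lemma 2.** *The histories of any model of $\varphi$ carry an initial skeleton such that $v\mapsto\kappa(Z_v)$ satisfies (U).*

**Lemma 3.** *Let $H$ be an initial skeleton. Let $R$ be a closed, possibly empty, set of runs with histories in $H$ that satisfies (U) for $v\mapsto\kappa(Z_v)$. Then $R$ is contained in a model of $\varphi$. If $R$ is empty and $H$ is regular, the model can be chosen regular.*

**Lemma 4.** *Every viable set occurs at the root of a regular skeleton on the complete $(m+1)$-ary tree. The viable sets can be computed in time triply exponential in $|\varphi|$.*

In particular, $\varphi$ has a model iff some subset of $Q_1$ is viable. This gives:

**Corollary 1.** *Satisfiability of KLTL over structures is in 3Exptime, and every satisfiable formula has a regular model.*

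**The objective.** Let $\Gamma$ be the set of labels $(Z,f)$ with $Z$ viable. Let $W_\varphi$ consist of the pairs $(w,\gamma)$, with $\gamma=(Z_0,f_0)(Z_1,f_1)\dots$, such that:

1. $Z_0\subseteq Q_1$, and $\gamma$, viewed as a single branch, satisfies (S1) and (S2);
2. $w$ annotated with $\kappa(Z_0)\kappa(Z_1)\dots$ satisfies $\theta$.

A Büchi automaton detects a violation by checking $Z_0$, guessing a state that breaks (S1), guessing a rejecting thread, or running an automaton for $\neg\theta$. So $W_\varphi$ has a universal co-Büchi automaton with $2^{2^{O(|\varphi|)}}$ states.

**Theorem 1.** *For every KLTL formula $\varphi$ and structure $R$, we have $R\preceq W_\varphi$ iff $R\preceq R'$ for some model $R'$ of $\varphi$.*

*Proof.* A model $R'$ satisfies $R'\preceq W_\varphi$, by announcing the labels of Lemma 2. Transitivity gives the direction from right to left.

Conversely, suppose $R_1=h(R)\subseteq W_\varphi$. By compactness $R_1$ is closed, and every branch of its forest of histories is the observation sequence of a run. Label each history by its last letter. Then (S1) and (S2) hold, and the sets at the roots lie in $Q_1$.

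For each node $v$, take a skeleton from Lemma 4 with root set $Z_v$. Attach the subtrees below its root to $v$, using $m+1$ fresh observations. Now (S3) holds everywhere, and (S1) is preserved. Each new infinite thread ends with a thread of an attached skeleton, so (S2) is preserved too. By Lemma 3, $R_1$ is contained in a model $R'$, and so $R\preceq R'$. ∎

## 5 Knowledge Elimination for Monotone Formulas

We first express a failure of preservation as a satisfiability problem, adapting the usual relativization argument (compare [7]). Let $r$ be a fresh proposition. Obtain $\varphi^r$ by recursively replacing each $K\psi$ with $K(r\to\psi^r)$, and put
$$\delta_\varphi=\varphi\wedge\Box(r\leftrightarrow\bigcirc r)\wedge\neg K(r\to\varphi^r).$$
Suppose $r$ is constant along runs. Then a run with $r$ satisfies $\varphi^r$ iff it satisfies $\varphi$ in the substructure of runs with $r$.

**Theorem 2.** *For a KLTL formula $\varphi$, the following are equivalent.*

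1. *$\varphi$ is monotone.*
2. *$\delta_\varphi$ has no model.*
3. *If $R\preceq R'$ and $R'$ is a model of $\varphi$, then so is $R$.*
4. *$W_\varphi$ is a reduction of $\varphi$.*
5. *Some objective, regular or not, is winnable in exactly the environments where $\varphi$ is realizable.*

*Proof.* (1⇒2) If $\delta_\varphi$ has a model, it has a regular one by Corollary 1. This model is generated by a one-action environment $M$, in which $\varphi$ is realizable. Refine $M$ by letting the system also observe $r$. The runs with $r$ are now distinguished from the others from the start, and one of them violates $\varphi$. So $\varphi$ is not monotone.

(2⇒3) Suppose $h(R)\subseteq R'$, where $R'$ is a model and some $\rho\in R$ violates $\varphi$. Form a structure with observations in $O\times O'$ and two kinds of runs:

- $(w,(o,o'))$ with $r$ false, for all $(w,o')\in R'$ and $o\in O^\omega$;
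- $(w,(o,h(o)))$ with $r$ true, for all $(w,o)\in R$.

If we ignore $r$, every run of the second kind is also of the first kind. The structure is then $R'$ with independent noise added to its observations, which changes no truth value. So $\varphi$ holds on all runs.

The runs with $r$ form a copy of $R$ with the same indistinguishability relations. Keeping only the runs that share their first observation with the copy of $\rho$ gives a model of $\delta_\varphi$.

(3⇒4) follows from Theorem 1, and (4⇒5) is immediate.

(5⇒1) Let $M'$ refine $M$ through $g$. Applying $g$ to each observation turns a strategy $\lambda$ for $M$ into a strategy $\lambda'$ for $M'$ with $R(M',\lambda')\preceq R(M,\lambda)$. So an objective winnable in $M$ is winnable in $M'$. ∎

Taking the product of $M$ with the automaton for $W_\varphi$ gives an instance of the emptiness problem used in [1].

**Corollary 2.** *For monotone $\varphi$, realizability in $M$ is equivalent to nonemptiness of a computable universal co-Büchi tree automaton over $\Sigma_1\times\Gamma$ with $|S|\cdot2^{2^{O(|\varphi|)}}$ states.*

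This is an expressiveness result, and it does not improve the worst-case bound of [2]. Building $W_\varphi$ uses determinization and triply exponential time, once for each formula. Recognizing the formulas to which the method applies already has this cost.

**Theorem 3.** *With size counted in distinct subformulas, the following problems are 3Exptime-complete: whether a KLTL formula has a model (equivalently, is realizable in some environment), and whether it is monotone.*

The upper bounds follow from Corollary 1 and Theorem 2, since $|\delta_\varphi|=O(|\varphi|)$. The lower bounds are proved in Appendix B. They depend on structures being closed, a restriction absent from the satisfiability problems of Halpern and Vardi [18].

## 6 A Monotone Specification Beyond the Positive Fragment

Let $P=\{p\}$ and write valuations as bits. Call a factor $01$ a *rise*. The formula
$$s=\Diamond\Box K(\bigcirc p\to p)$$
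says that, from some time on, the system always knows that no rise is about to happen. Define
$$\varphi_*=(s\vee\Box\Diamond\neg p)\ \wedge\ \bigl(s\to\Box\Diamond(p\vee K\neg p)\bigr).$$
A run violates $\varphi_*$ iff it satisfies one of
$$V_1=\neg s\wedge\Diamond\Box p,\qquad V_2=s\wedge\Diamond\Box(\neg p\wedge\neg K\neg p).$$

**Proposition 1.** *The formula $\varphi_*$ is monotone.*

*Proof.* We check condition 3 of Theorem 2. Let $h(R)\subseteq R'$, and let $\rho\in R$ violate $\varphi_*$. If $\alpha$ is an LTL formula and $K\alpha$ fails at a point of $R$, it also fails at the image of that point. So if $\rho$ satisfies $V_1$, its image does too.

Suppose $\rho$ satisfies $V_2$. Choose $n$ from which $K(\bigcirc p\to p)$ and $\neg K\neg p$ always hold along $\rho$. For each $j\ge n$, some run shares the history of $\rho$ at $j$ and has $p$ there. This run has no rise between $n$ and $j$, so it has $p$ throughout $[n,j]$. A limit point $\rho'\in R$ of these runs has the observations of $\rho$ and satisfies $\Diamond\Box p$.

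The images of $\rho$ and $\rho'$ have equal observations, so they agree on $s$. If $s$ holds, the image of $\rho$ satisfies $V_2$. Otherwise the image of $\rho'$ satisfies $V_1$. ∎

**Positive logics.** An *operator* is an inclusion-preserving map $\Phi:(2^{\mathbb N})^d\to2^{\mathbb N}$. On a run, $\Phi(\chi_1,\dots,\chi_d)$ holds at the positions in $\Phi(X_1,\dots,X_d)$, where $X_j$ is the set of positions satisfying $\chi_j$.

It is a *future* operator if $i\in\Phi(\bar X)$ depends only on $i$ and the sets $X_j\cap[i,\infty)$. It is an *MSO* operator if this relation is MSO-definable in $(\mathbb N,<)$. *Positive formulas* are built from literals using $K$ and operators. The connectives of KLTL⁺ are of both kinds. MSO operators also include "since", "previously" and monotone automaton connectives.

**A model that deceives positive formulas.** Let $B$ be the regular structure with observations $\{\mathsf f,\mathsf u\}$ consisting of all runs such that:

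- **(B1)** $w_iw_{i+1}=01$ only if $o_i=\mathsf u$;
- **(B2)** every interval on which $w$ is 1 contains at most three observations $\mathsf u$;
- **(B3)** no four consecutive positions carry $(0,\mathsf f)$.

Call a finite word *legal* if it meets these conditions. We use two facts.

- **(F1)** Every legal word can be continued by $(0,\mathsf u)^\omega$. If it ends with bit 1 or with $(0,\mathsf u)$, it can also be continued by $(1,\mathsf f)^\omega$.
- **(F2)** Given any finite observation sequence, write 0 at each $\mathsf u$ and 1 at each $\mathsf f$. Then overwrite the last $d\le3$ bits by a word in $1^*0^*$. The result is legal.

For (F2), every rise still starts at a $\mathsf u$, and only the last three positions can carry $(1,\mathsf u)$ or $(0,\mathsf f)$.

The structure $B$ is a model of $\varphi_*$. A run with $\Diamond\Box p$ sees $\mathsf u$ finitely often by (B2), so it satisfies $s$ by (B1). A run with $\Diamond\Box\neg p$ visits $(0,\mathsf u)$ infinitely often by (B3). A rise is possible at each visit by (F1), so $s$ fails.

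**Theorem 4.** *No positive formula $\psi$ is realizable in the same environments as $\varphi_*$, if (a) all its operators are future operators, or (b) all its operators are MSO operators. This holds already for environments with one action.*

*Proof of (a).* Let $A$ have the two runs $0^\omega$ and $1^\omega$ and a single observation. It is not a model of $\varphi_*$, because $0^\omega$ satisfies $V_2$.

We claim that if $\sigma\in B$ has the constant bit $b$ from position $i$ on, then
$$B,\sigma,i\models\chi\quad\Longrightarrow\quad A,b^\omega,i\models\chi$$
for each subformula $\chi$ of $\psi$. The induction is immediate for literals and future operators.

For $K\chi$, facts (F2) and (F1) give, for each bit $b'$, a run of $B$ that shares the history of $\sigma$ at $i$ and is constantly $b'$ from there. This run satisfies $\chi$ at $i$. By induction, both runs of $A$ satisfy $\chi$ at $i$.

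Both $0^\omega$ and $1^\omega$ occur in $B$. So if $B$ is a model of $\psi$, then $A$ is one too. ∎

Past operators can inspect where a witness came from, so part (b) needs witnesses with convincing pasts. They are constructed in Appendix C.

## 7 Conclusion

For one agent in finite environments, knowledge can be replaced by announcements and a fixed objective on runs exactly when better observations never destroy realizability. This class is decidable, and it is strictly larger than KLTL⁺.

Two questions remain open. Our lower bound relies on shared subformulas, and we do not know whether it holds for formulas written as trees. We also do not know how small the announcement alphabet of a monotone formula can be made.

## A Correctness of the Skeleton Construction (proofs of Lemmas 2–4)

*Proof of Lemma 2.* Take $\kappa$ from Lemma 1. Each nonempty finite prefix $x$ of a run, once annotated, leads $D$ to a state $q(x)$. Give $x$ the priority of this state. The model is closed, so each infinite branch of the forest of prefixes is a run and is therefore accepting. Let $\mu$ be a progress measure from (A2).

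Let $Z_v$ be the set of states $q(x)$ for prefixes $x$ with history $v$. For $q\in Z_v$, choose a prefix $x(v,q)$ with history $v$ and state $q$ whose measure is lexicographically largest. There are only finitely many candidates. For a child $v'$ of $v$, let $f_{v'}(q')$ be the state of the parent $y$ of $x(v',q')$. At the roots, $f$ is arbitrary.

Initiality and (S1) are clear. If $q=f_{v'}(q')$ has priority $c$, then
$$\mu(x(v,q))\ \ge\ \mu(y)\ \trianglerighteq_c\ \mu(x(v',q')).$$
So the chosen measures satisfy the inequalities of (A2) along every thread, which proves (S2). The runs supplied by (E), with their states in $D$, give (S3). ∎

*Proof of Lemma 3.* Fix one witness for each pair $(v,l)$ in (S3). Extend it backwards to a root using the maps $f$. Let $Y$ consist of these extended witnesses and all infinite threads, each paired with its branch.

The set $Y$ is closed. A limit of threads is a thread. Only finitely many chosen witnesses start at each depth. So the terms of a convergent sequence of distinct extended witnesses are threads up to depths tending to infinity, and the limit is again a thread. Also, $Y$ is nonempty by König's lemma.

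Each element of $Y$ is an accepting path from $Q_1$. It therefore spells a run whose annotation is given by $\kappa(Z_v)$ and satisfies $\theta$. Adding these runs to $R$ gives a structure with (U). The witnesses give (E), and Lemma 1 applies.

If $H$ is regular, the witnesses for $(v,l)$ form a nonempty ω-regular set that depends only on the subtree at $v$. Choose one ultimately periodic witness for each subtree and each $l$. A finite automaton then generates $Y$, by following a thread and possibly switching to one of these witnesses. ∎

*Proof of Lemma 4.* We bound the branching as for CTL\* [16]. Take a skeleton with root set $Z$. To each $x\in\{0,\dots,m\}^*$ we assign an infinite downward path $\pi(x)$ of this skeleton, and we give $x$ the label of the first node of $\pi(x)$.

Let $\pi(\varepsilon)$ be any path from that root. Suppose $\pi(x)$ starts at $v$. If $l\ge1$ and $k_l\notin\kappa(Z_v)$, let $\pi(xl)$ be the path of a witness for $(v,l)$, without its first node. Otherwise let $\pi(xl)$ be $\pi(x)$ without its first node.

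Branches of the new tree map to branches of the old one, so (S1) and (S2) hold. The witness for $(x,l)$ lies along $x,xl,xl0,xl00,\dots$.

An alternating parity tree automaton recognizes the skeletons on this tree with root set $Z$. It checks (S1) with one copy for each state outside the current set, and it follows all threads universally. For (S3), it guesses a witness while running a Büchi automaton for $\neg\psi_l^\flat$. It has $2^{2^{O(|\varphi|)}}$ states and a triply exponential alphabet. Both claims follow from (A3), applied to each $Z\subseteq Q$. ∎

## B Lower Bounds (proof of Theorem 3)

### B.1 A hard game

Let $n\ge1$ be given in unary, and let $N=2^{2^n}$. A *counter automaton* $\mathcal C$ is a nondeterministic finite automaton with a counter modulo $N$. Each transition resets or increments the counter, and may test whether the new value is zero. The first transition always resets it.

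In each move of the game, Adam picks a letter from a fixed finite alphabet and Eve then picks a bit. Eve wins if $\mathcal C$ accepts some nonempty prefix of the play.

Deciding the winner is 3Exptime-hard. By [17], it suffices to simulate an alternating machine that always halts, has binary choices and uses fewer than $N$ cells, with $n$ polynomial in the input length. We let halting configurations repeat forever.

Adam spells out successive configurations, each of length $N$ including a leading separator, and attaches a bit to every cell. At the cell carrying the machine state, Eve's bit selects the transition if the state is existential. Otherwise Adam's bit does.

In a correct play, cells $0,\dots,N$ are prescribed by the input. For $i\ge1$, cell $i+N$ is determined by moves $i-1$, $i$ and $i+1$. So a counter automaton of polynomial size accepts exactly the prefixes that contain an incorrect cell or an accepting machine state. If the machine accepts, Eve wins by following its accepting strategy. Otherwise Adam wins by writing correctly and following its rejecting strategy.

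### B.2 The formula

Divide time into *blocks* of length $2^n$, each representing one move. Propositions $a_1,\dots,a_n$ give the *address* within the block, most significant bit first.

The *public* propositions are a flag $e$, a tuple $\ell$ encoding Adam's letter, Eve's bit $d$, and a signal *stop*. We read $\ell$ at the first position of a block, and $d$ and *stop* at the last. Blocks with *stop* divide the run into *rounds*.

Other propositions describe a transition of $\mathcal C$ in each block. The bits $y$ and $y'$ spell the old and new counter values across the block. A *mismatch* at position $t$ means that $y'$ at $t$ differs from $y$ at $t+2^n$.

Define
$$b_i=\Box\Diamond\Bigl(e\wedge a_i\wedge\bigwedge_{j<i}(a_j\leftrightarrow b_j)\Bigr),\qquad \mathit{at}=\bigwedge_{i\le n}(a_i\leftrightarrow b_i).$$
These formulas have $O(n^2)$ distinct subformulas. By induction on $i$, the values $b_1\dots b_n$ spell the largest address that is flagged infinitely often, if there is one.

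Let $\chi$ be the conjunction of the following requirements.

1. The addresses count time modulo $2^n$, and every round ends.
2. $\Box(Kz\vee K\neg z)$ for each public $z$, and $\Box\neg K\neg{\bigcirc}\alpha$ for each valuation $\alpha$ of $e$ and $\ell$.
3. Each block describes a transition of $\mathcal C$ on its move, from value $y$ to value $y'$. Control states agree between consecutive blocks of a round. Each round starts in the initial state and ends in an accepting state.
4. $\Diamond\Box\bigl(\mathit{at}\to(y'\leftrightarrow\bigcirc(\neg\mathit{at}\ \mathcal U\ (\mathit{at}\wedge y)))\bigr)$.

Requirement 3 has polynomial size, using an auxiliary carry bit, since it never compares counter values in different blocks. Requirement 4 allows only finitely many mismatches at the largest address that is flagged infinitely often.

### B.3 Correctness

Suppose Eve wins. Take all runs with correct addresses in which:

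- $e$ and $\ell$ are arbitrary;
- Eve follows her strategy in each round and stops at the first accepted prefix, with $d$ and *stop* false away from block ends;
- requirement 3 holds and there is no mismatch.

Let the observation be the valuation of the public propositions. This set is closed. Every round ends with an accepted prefix, so every sequence of values of $e$ and $\ell$ occurs. Hence the set is a model of $\chi$.

Conversely, let $R$ be a model, and let $\Omega$ be its compact set of observation sequences. By requirement 2, a history determines the public values so far, and it can be extended with any values of $e$ and $\ell$.

For a history $v$ and $0\le X\le2^n$, define:

- $\Omega(v,X)$, the sequences in $\Omega$ that extend $v$ and have no flag at an address $\ge X$ after $v$;
- $R(v,X)$, the runs with no mismatch at an address $\ge X$ from position $|v|$ on.

*Claim. For each $X$ there is a history $v$ such that every sequence in $\Omega(v,X)$ is the observation sequence of a run in $R(v,X)$.*

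We use downward induction. The case $X=2^n$ is trivial. Suppose $v$ works for $X+1$, and put $Y=\Omega(v,X+1)$, a nonempty compact space. Let $C_t$ be the set of sequences in $Y$ observed on some run of $R(v,X+1)$ that has no mismatch at address $X$ from position $t$ on. Each $C_t$ is closed, being the projection of a compact set.

The sequences that flag $X$ infinitely often form a dense $G_\delta$ subset of $Y$. On each of them, $X$ is the largest address flagged infinitely often. By the induction hypothesis and requirement 4, they all lie in $\bigcup_tC_t$.

By the Baire category theorem, some $C_t$ has nonempty interior in $Y$. So some element of $Y$ has a prefix $v'$, with $|v'|\ge\max(t,|v|)$, all of whose extensions in $Y$ lie in $C_t$. Then $\Omega(v',X)\subseteq C_t$, and $v'$ works for $X$. This proves the claim.

Take $v$ for $X=0$, and suppose Adam has a winning strategy. Extend $v$ without flags, following this strategy in every round that begins after $v$. The resulting sequence lies in $\Omega$ by closedness. By the claim, it is observed on a run with no mismatch after $v$.

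On this run, the first round that begins after $v$ ends, and it describes a genuine accepting computation of $\mathcal C$. This contradicts the choice of Adam's strategy. Reachability games are determined, so Eve wins. Hence satisfiability is 3Exptime-hard.

Finally, consider $\chi\wedge\neg Kr$ with $r$ fresh. If $\chi$ has no model, this formula is vacuously monotone. If $\chi$ has a model, adding an unobserved $r$ with arbitrary values gives a model of $\chi\wedge\neg Kr$. Its substructure where $r$ is always true is not a model, so the formula is not monotone, by Theorem 2. Since 3Exptime is closed under complement, monotonicity is 3Exptime-hard. ∎

## C MSO Operators (proof of Theorem 4(b))

Let $\psi$ be a positive formula with MSO operators. For $x\in\{0,1\}^*$, let $A_x$ have the two runs $x0^\omega$ and $x1^\omega$ and a single observation. No $A_x$ is a model of $\varphi_*$, since $x0^\omega$ satisfies $V_2$. We construct a regular model $C$ of $\varphi_*$ such that, if $C$ is a model of $\psi$, then so is some $A_x$.

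**A congruence.** For each subformula $\chi$ of $\psi$ and bit $b$, the statement $A_x,xb^\omega,i\models\chi$ is MSO-definable in the word $x\#^\omega$ with position $i$. Operators are translated by substitution, and $K$ by a conjunction over the two values of $b$.

Hence the words $x\#^t$, $t\ge1$, for which this statement holds at $i=|x|+t-1$ form a regular language. Let $\equiv$ be a congruence of finite index on $\{0,1,\#\}^*$ that saturates these finitely many languages. Choose $L\ge1$ with $z^L\equiv z^{2L}$ for all words $z$.

Write $\hat z$ for $z$ with every letter repeated $L$ times, and put $z\approx z'$ if $\hat z\equiv\hat z'$. This is a congruence with $aa\approx a$ for every letter $a$, and $(01)^{kL}\approx(01)^L$ for all $k\ge1$. We obtain a padding fact.

- **(F3)** For every bit word $t$ ending in 1, some $y\in\{0,1\}^{2L}$ satisfies $yt\approx(01)^L$.

Indeed, let $t$ have $c$ maximal blocks of 1s. Choose $0\le k<L$ such that $L$ divides $k+c$, and take $y=(01)^k0^{2L-2k}$. Collapsing repeated letters in $yt$ gives $(01)^{k+c}$.

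**The model.** Let $B'$ consist of the runs of $B$ preceded by $2L$ arbitrary bits with observation $\mathsf u$. Put $C=\{\hat\sigma:\sigma\in B'\}$. This structure is regular. It is a model of $\varphi_*$ by the argument given for $B$, with rises now occurring at the last copy of a letter.

Call $(\sigma,x,b)$ a *marked run* if $\sigma\in B'$ has bits $xb^\omega$, where $|x|>2L$, the word $x$ ends in 1, and $x\approx(01)^L$.

*Claim. For every marked run $(\sigma,x,b)$, position $i$ and subformula $\chi$ of $\psi$,*
$$C,\hat\sigma,i\models\chi\quad\Longrightarrow\quad A_{\hat x},\hat xb^\omega,i\models\chi .$$

Literals are immediate, and operators follow by induction because they preserve inclusion. Suppose $C,\hat\sigma,i\models K\chi$. Fix a bit $b'$ and put $j=\lfloor i/L\rfloor$. We must show $A_{\hat x},\hat x\,b'^{\,\omega},i\models\chi$.

*Case $j<|x|$.* Keep the first $|x|$ positions of $\sigma$ and continue with the constant bit $b'$, using (F1). This gives a marked run $(\sigma',x,b')$ such that $\hat\sigma'$ shares the history of $\hat\sigma$ at $i$. So $\hat\sigma'$ satisfies $\chi$ at $i$, and the induction hypothesis applies.

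*Case $j\ge|x|$.* Put $d=\min(2,\,j-|x|+1)$. There are at least $d+1$ positions in $[2L,j]$. By (F2), the observations of $\sigma$ on these positions admit a legal word with bits $t\,b'^{\,d}$, where $t$ ends in 1. Continue this word by (F1) and pad it by (F3).

We obtain a marked run $(\sigma',x',b')$ with $|x'|=j+1-d$, such that $\hat\sigma'$ shares the history of $\hat\sigma$ at $i$. By induction, $A_{\hat x'},\hat x'b'^{\,\omega},i\models\chi$. Moreover,
$$x\,\#^{\,j-|x|}\ \approx\ x'\,\#^{\,d-1},$$
because $x\approx x'$ and the two exponents are both zero or both positive.

Stretch both words and append $\#^{\,i-jL+1}$. The results are the prefixes of length $i+1$ of $\hat x\#^\omega$ and $\hat x'\#^\omega$. They are $\equiv$-equivalent and end in $\#$. By the choice of $\equiv$, we get $A_{\hat x},\hat x\,b'^{\,\omega},i\models\chi$. This proves the claim.

Apply (F3) and (F1) to the legal word $(1,\mathsf f)$. This gives a word $x$ that has marked runs for both values of $b$. If $\psi$ were realizable in the same one-action environments as $\varphi_*$, then $C$ would be a model of $\psi$. By the claim, $A_{\hat x}$ would be a model of $\psi$, and hence of $\varphi_*$. This is a contradiction. ∎
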